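# Universal Inputs for Heat-Kernel Continuation in Parameter Estimation of Forced Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a discontinuous input at several scales is a recent strategy for stabilizing parameter estimation in non-autonomous systems. Its theory, developed for Deep Predictor–Corrector Networks (DePCoN), covers the limit of vanishing smoothing and a single nondegenerate branch of minimizers. We show how little can be added to this theory when the length of the record is unrestricted.

We consider an input-affine oscillator started on a hyperbolic attracting limit cycle. The unknown parameters enter only through the coupling to the input, and the phase response satisfies a separation condition. For an unknown positive gain, two nonzero harmonics suffice. We construct a single piecewise constant input for which the loss, as a function of parameter and smoothing scale, is universal. As the record grows, the loss comes arbitrarily close to a positive multiple of every smooth nonnegative function that vanishes at the true parameter and scale zero. The approximation includes all derivatives in the parameter. For a van der Pol oscillator with unknown gain, the input is an on/off signal.

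For this one model and input, suitable record lengths give each of the following outcomes. Smoothing turns a strongly convex loss into one with arbitrarily many local minima. Warm-started gradient flow needs arbitrarily many scales. A globally optimal predictor with a prescribed Lipschitz bound returns an estimate near any chosen wrong value. We do not estimate the record lengths.

## 1. Introduction

Many optimization methods replace a difficult objective by a family of surrogates and carry a solution from each member to the next. A global guarantee for such a method needs some relation among the members of the family.

For differential equations driven by switching signals, Gu, Hyun, Jo and Kim [GHJK] obtain the family by convolving the *input* with the heat kernel at times $\tau_n=n/N$. Their method, DePCoN, trains one predictor network to carry the parameter estimate through these scales. They show that global minimizers converge as $\tau\to0$ [GHJK, Theorem B.9]. They also bound the distance between consecutive minimizers on a nondegenerate branch by $C_n|\Delta\tau_n|$ [GHJK, Corollary C.3], and give an error recursion for a Lipschitz predictor [GHJK, Theorem C.5]. In their experiments, every $N$ from 4 to 12 works about equally well. This suggests that stronger, non-asymptotic guarantees might hold, at least for a fixed simple model.

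In this paper, we determine, up to a constant factor, all limits of the multi-scale loss for a class of forced oscillators driven by one suitably chosen input. The loss is always nonnegative, and it vanishes at the true parameter when $\tau=0$. Apart from regularity, these are the only constraints on its limits (Theorem B.7). The model, the initial state, the true parameter and the input all stay fixed. Only the record length $T$ varies. Table 1 lists the consequences.

**Table 1.** Possible improvements of the theory, and counterexamples from one van der Pol oscillator with one on/off input.

| Possible improvement | What happens for suitable $T$ | Result |
|---|---|---|
| Good conditioning controls the branch of minimizers | With condition number at most 3, the branch follows any continuous interior curve from the true parameter | Corollary C.1 |
| Smoothing does not worsen the landscape | A strongly convex loss acquires arbitrarily many local minima | Corollary C.2 |
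| A bounded number of scales suffices | Warm-started gradient flow succeeds on fine grids and fails on every grid with at most $N$ steps | Corollary C.3 |
| Global training recovers the parameter when all losses are strongly convex | A predictor with a given Lipschitz bound returns a chosen wrong value, to any accuracy | Corollary C.4 |

The result applies to input-affine systems started on a known hyperbolic attracting cycle, under a separation condition on the phase response. The input is designed and the records may be very long. The result therefore limits general theorems and does not contradict the experiments in [GHJK].

## 2. Related Works

Most analyses of smoothing convolve the objective in its own variable. Gaussian convolution preserves convexity, and in one dimension it cannot increase the number of sign changes of the derivative (Schoenberg, 1950). Graduated optimization has global guarantees when successive minimizers are close and lie in regions of strong convexity (Hazan et al., 2016). Jo (2026) studies branches of minimizers of heat-regularized objectives and shows that the global minimizer can jump between branches. Input smoothing, used in HADES-NN (Jo et al., 2025) and in DePCoN, acts through the dynamics instead. Our theorem shows that it need not even preserve convexity.

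In system identification, the input spectrum can be chosen to improve the loss of a linear model (Eckhard et al., 2013), and losses of non-contractive models can become steep on long records (Ribeiro et al., 2020). Czarnecki et al. (2019) find arbitrary patterns in low-dimensional slices of the loss of a sufficiently large neural network. Here the model can have two states and one parameter, and its entire loss is prescribed at all smoothing scales at once.

Our main tool comes from ensemble control. The idea of generating polynomials in a dispersion parameter by Lie brackets is due to Khaneja and Li (2005), and Agrachev et al. (2016) give a general criterion for driftless ensembles. Li et al. (2013) treat finite ensembles of phase oscillators, and Kuritz et al. (2019) relate the control of phase distributions to harmonics of the phase response. We treat the smoothing scale as an additional ensemble parameter. We also need to control the full oscillator with all its parameter derivatives, and to convert phase profiles into prescribed losses. The final diagonal argument follows the pattern of Birkhoff's (1929) universal entire function.

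## 3. Main Results

### 3.1. Universality of the Multi-Scale Loss

Let $P\subset\mathbb R^d$ be a compact box with nonempty interior. Consider

$$
\dot y=f(y)+S(t)\,g(y,p),\qquad y(0)=\xi(0),\qquad p\in P, \tag{1}
$$

where $f$ and $g$ are smooth and $\xi$ is a hyperbolic attracting periodic solution of $\dot y=f(y)$.

For a record of length $T$, we follow [GHJK] and set

$$
S_\tau=K_\tau*(S\mathbf 1_{[0,T]}),\qquad K_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)},\qquad S_0=S\mathbf 1_{[0,T]}.
$$

Let $y_\tau(t;p)$ solve (1) with input $S_\tau$. The data are noise-free and come from a true parameter $p_{\rm o}\in\operatorname{int}P$. The multi-scale loss is

$$
L^T(p,\tau)=\big\langle\,|y_\tau(t;p)-y_0(t;p_{\rm o})|^2\,\big\rangle_{[0,T]},\qquad 0\le\tau\le1. \tag{2}
$$

Here $\langle\cdot\rangle_I$ is either the continuous-time average over $I$ or the average over the multiples of a sampling step $\Delta$ that lie in $I$. One of these rules is fixed throughout.

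Suppose that the phase response satisfies Assumption B.2. Our main result, Theorem B.7, gives a constant $\ell_*>0$ and one input $S:[0,\infty)\to\{-1,0,1\}$ with the following property. For every $p_{\rm o}$ and every smooth $\ell$ on $P\times[0,1]$ satisfying

$$
0\le\ell\le\ell_*,\qquad \ell(p_{\rm o},0)=0,
$$

there are record lengths $T_n\to\infty$ such that $L^{T_n}\to\ell$ uniformly, together with all derivatives in $p$. The bound $\ell\le\ell_*$ does not restrict the shape of the landscape, since any target can be rescaled to satisfy it.

### 3.2. A Circadian Pacemaker Example

Take the oscillator equations of Forger et al. (1999), with the photic drive proportional to the input:

$$
\dot y_1=c\,(y_2+p_1S),\qquad
\dot y_2=c\Big(\mu\big(y_2-\tfrac43y_2^3\big)-(\Omega^2+p_1p_2S)\,y_1\Big). \tag{3}
$$

The gain $p_1$ and coupling $p_2$ correspond to $G$ and $k$ in the circadian benchmark of [GHJK]. Unlike that benchmark, (3) omits the photoreceptor stage and treats $c,\mu,\Omega>0$ as known.

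Proposition B.8 verifies our assumptions for all values of these constants, with $(p_1,p_2)$ in any box in $(0,\infty)^2$. If $p_2=0$ and only $p_1$ is unknown, then (3) is a forced van der Pol oscillator and the universal input takes only the values 0 and 1.

### 3.3. Failure of Uniform Guarantees for Continuation

Each row of Table 1 follows by choosing a target $\ell$ whose relevant features survive a small $C^2$ perturbation (Appendix C). In Corollaries C.1 and C.3, every scale has a unique global minimizer, and the Hessian there is bounded below by a constant independent of $T$. Thus these failures occur for identifiable problems with a uniformly nondegenerate branch.

## 4. Methodology

### 4.1. Description of a smoothed pulse

A short pulse shifts the phase of the oscillator by approximately its area times the phase response. Smoothing the pulse multiplies the $m$-th harmonic of this response by $e^{-m^2\omega^2\tau}$, where $\omega$ is the frequency of the cycle. Different harmonics decay at different rates, so two of them distinguish a change of gain from a change of scale.

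### 4.2. Generation of prescribed phase profiles

Shifts produced by pulses at different phases do not commute. Their commutators give rigid rotations whose angles are polynomials in the mean and the squared harmonic amplitudes of the response. A pulse train can therefore produce approximately any prescribed phase shift $\Theta(p,\tau)$.

### 4.3. Development of the universal input

Once the input is switched off, the oscillator retains its phase shift. A long rest contributes to the loss a term that behaves like the square of the phase error. Several pulse trains, each followed by a rest, give a sum of squares. We append such blocks for a countable dense set of targets, each block long enough to dominate the earlier record.

## 5. Conclusion

For oscillators satisfying Assumptions B.1 and B.2, heat-kernel smoothing of a single input approximates, up to a constant factor, every smooth multi-scale landscape that is nonnegative and consistent with noise-free data. A global theory of input smoothing that covers these systems must therefore restrict the record length or the class of inputs, or assume the needed geometry directly. Quantitative bounds on the record lengths, and an extension to an unknown intrinsic period, remain open.

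## References

- Agrachev, A., Baryshnikov, Yu., and Sarychev, A. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.
- Birkhoff, G. D. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris* 189, 1929.
- Czarnecki, W. M., Osindero, S., Pascanu, R., and Jaderberg, M. A deep neural network's loss surface contains every low-dimensional pattern. arXiv:1912.07559, 2019.
- Eckhard, D., Bazanella, A. S., Rojas, C. R., and Hjalmarsson, H. Input design as a tool to improve the convergence of PEM. *Automatica* 49, 2013.
- Forger, D. B., Jewett, M. E., and Kronauer, R. E. A simpler model of the human circadian pacemaker. *J. Biol. Rhythms* 14, 1999.
- [GHJK] Gu, G., Hyun, J., Jo, H., and Kim, J. K. Deep predictor-corrector networks for robust parameter estimation in non-autonomous system with discontinuous inputs. arXiv:2603.12965, 2026.
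- Guckenheimer, J. Isochrons and phaseless sets. *J. Math. Biol.* 1, 1975.
- Hazan, E., Levy, K. Y., and Shalev-Shwartz, S. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
- Jo, H. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372, 2026.
- Jo, H., Josić, K., and Kim, J. K. Neural network-based parameter estimation for non-autonomous differential equations with discontinuous signals. arXiv:2507.06267, 2025.
- Khaneja, N. and Li, J.-S. Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles. arXiv:quant-ph/0510012, 2005.
- Kuritz, K., Zeng, S., and Allgöwer, F. Ensemble controllability of cellular oscillators. *IEEE Control Syst. Lett.* 3, 2019.
- Kvalheim, M. D. and Revzen, S. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D* 425, 2021.
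- Li, J.-S., Dasanayake, I., and Ruths, J. Control and synchronization of neuron ensembles. *IEEE Trans. Automat. Control* 58, 2013.
- Perko, L. *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.
- Ribeiro, A. H., Tiels, K., Umenberger, J., Schön, T. B., and Aguirre, L. A. On the smoothness of nonlinear system identification. *Automatica* 121, 2020.
- Schoenberg, I. J. On Pólya frequency functions II. *Acta Sci. Math. (Szeged)* 12, 1950.

## A. Preliminaries

### A.1. Notation and function spaces

Write $\Lambda=P\times[0,1]$ and $\lambda=(p,\tau)$. Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. Let $\mathcal X$ be the space of real functions on $\Lambda$ whose $p$-derivatives of every order, including order zero, exist and are jointly continuous. It carries the norms

$$
\|v\|_{(k)}=\max_{|\alpha|\le k}\ \sup_\Lambda|\partial_p^\alpha v|.
$$

### A.2. Standard facts

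**(F1) Asymptotic phase** (Guckenheimer, 1975; see also Kvalheim and Revzen, 2021). Let $f$ be smooth, and let $\xi$ be a periodic solution of least period $\Pi$ whose nontrivial Floquet multipliers lie in the open unit disc. On its basin there is a unique smooth map $\vartheta$ into $\mathbb R/\Pi\mathbb Z$ with $\vartheta(\xi(t))=t$ and $\nabla\vartheta\cdot f=1$.

**(F2) Interpolation.** On a box, $\|v\|_{C^k}\le\eta\|v\|_{C^{k+1}}+C_{k,\eta}\|v\|_{C^0}$ for every $\eta>0$. Applying this at each $\tau$ gives the same inequality for the norms $\|\cdot\|_{(k)}$.

**(F3) Polynomial approximation.** Polynomials are dense in $\mathcal X$ and in the space of smooth functions on a box. Tensor-product Bernstein polynomials give both statements.

**(F4) Equidistribution.** Let $\nu$ be the uniform probability measure on $\mathbb R/\Pi\mathbb Z$ for continuous-time averages, and on the closed subgroup generated by $\Delta$ for sampled averages. If $v$ is continuous and $\Pi$-periodic, then $\langle v\rangle_I\to\int v\,d\nu$ as the length of $I$ tends to infinity. The convergence is uniform in the position of $I$ and over compact families of functions $v$.

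## B. Construction of the Universal Input

**Purpose of the analysis.** We construct the input described in Section 3.1. The smoothed input anticipates future pulses, and the observation interval grows without bound. The estimates below account for both effects.

**Assumption B.1 (Attracting cycle).** The maps $f$ and $g$ are smooth. The equation $\dot y=f(y)$ has a periodic solution $\xi$ of least period $\Pi=2\pi/\omega$ whose nontrivial Floquet multipliers lie in the open unit disc.

Define the phase response and its Fourier coefficients by

$$
Z(\theta,p)=\nabla\vartheta(\xi(\theta))\cdot g(\xi(\theta),p)=\sum_{m\in\mathbb Z}z_m(p)e^{im\omega\theta},
$$

and put

$$
q_0(\lambda)=z_0(p),\qquad q_m(\lambda)=|z_m(p)|^2e^{-2m^2\omega^2\tau}\quad(m\ge1).
$$

**Assumption B.2 (Separation).** For some $\bar m\ge1$, the map $q=(q_0,\dots,q_{\bar m})$ is injective on $\Lambda$ and has injective differential there. Moreover, $q_1+\dots+q_{\bar m}>0$ on $\Lambda$.

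The allowed pulse heights are $\Sigma=\{1\}$ if $z_0\equiv0$, and $\Sigma=\{-1,1\}$ otherwise. The proof has four steps.

**Step B.1 (Weak forcing).** Weak inputs keep the state near the cycle, with parameter derivatives bounded independently of elapsed time (Lemma B.3).

**Step B.2 (Rotations).** Compositions of smoothed phase responses approximate a rotation by any polynomial in $(p,\tau)$ (Lemma B.4).

**Step B.3 (Pulse trains).** Actual pulses realize these compositions after any admissible initial record (Lemma B.5).

**Step B.4 (From phases to losses).** Finitely many phase profiles approximate any target loss (Lemma B.6). A diagonal argument then gives Theorem B.7.

**Lemma B.3.** *Under Assumption B.1, there are smooth coordinates $(\vartheta,r)$ on a compact tube around the cycle $\{r=0\}$ and constants $\kappa,\varepsilon_0,C>0$ with the following property. Suppose*

$$
\sup_t\int_t^{t+1}|u|\le\varepsilon_0,\qquad \int|u|\le A.
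$$

*Then the solution of (1) with input $u$ stays in the tube for all $t\ge0$. Its phase shift $\phi=\vartheta(y)-t$, lifted to $\mathbb R$ with $\phi(0)=0$, satisfies*

$$
|\dot\phi-uZ(t+\phi,p)|\le C|u||r|,\qquad |r(t)|\le C\int_0^te^{-\kappa(t-s)}|u(s)|\,ds. \tag{4}
$$

*For every multi-index $\alpha$, there is a constant $C_{\alpha,A}$, independent of $t$, $p$ and $u$, such that*

$$
|\partial_p^\alpha y|\le C_{\alpha,A},\qquad |\partial_p^\alpha\dot\phi|\le C_{\alpha,A}|u|. \tag{5}
$$

*Proof.* A closed curve in Euclidean space has trivial normal bundle. Hence we can complete $\vartheta$ to coordinates $(\vartheta,r)$ near the cycle, with $r=0$ on it. The system becomes

$$
\dot\phi=u\,g_1(t+\phi,r,p),\qquad \dot r=b(t+\phi,r)+u\,g_2(t+\phi,r,p),
$$

where $g_1(\theta,0,p)=Z(\theta,p)$ and $b(\theta,0)=0$.

The propagator $U(s,t)$ of $\dot v=\partial_rb(t,0)v$ decays exponentially. Thus

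$$
B(t)=\int_t^\infty U(s,t)^\top U(s,t)\,ds
$$

is smooth, periodic and positive definite, and $\frac d{dt}(v^\top Bv)=-|v|^2$ along solutions. Replace $r$ by $B(\vartheta)^{1/2}r$ and take a sufficiently thin tube $|r|\le\rho$. Then, for some $\kappa>0$,

$$
v\cdot\partial_rb(\theta,r)v\le-\kappa|v|^2
$$

for all $v$ throughout the tube. In particular $r\cdot b\le-\kappa|r|^2$. This gives (4) as long as the solution remains in the tube. It also gives $|r|\le C\varepsilon_0/(1-e^{-\kappa})$, so the solution never leaves if $\varepsilon_0$ is small.

We bound $X=|\partial_p^\alpha\phi|$ and $R=|\partial_p^\alpha r|$ by induction on $|\alpha|\ge1$. Both vanish at $t=0$. Differentiate the system and use the induction hypothesis for all lower-order derivatives. Almost everywhere,

$$
\dot X\le C|u|(1+X+R),\qquad
\dot R\le-\kappa R+C(1+X)+C|u|(1+X+R),
$$

with $C$ now depending on $\alpha$ and $A$. Let $I(t)=\int_0^t|u|(1+X+R)$, which is nondecreasing. Integration gives $X\le CI$, and then $R\le C'(1+I)$. Hence $\dot I\le C''|u|(1+I)$ and $1+I\le e^{C''A}$. The chain rule now gives (5). ∎

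Call an input **admissible** if it takes values in $\Sigma\cup\{0\}$, has finitely many jumps on each bounded interval, and satisfies $\sup_t\int_t^{t+1}|S|\le\varepsilon_0$. Convolution with $K_\tau$ preserves the last bound and does not increase the $L^1$ norm, so Lemma B.3 applies at every scale. On bounded time intervals, solutions and their $p$-derivatives depend continuously on the input in $L^1$. Since $\tau\mapsto S_\tau$ is continuous into $L^1$, we have $L^T\in\mathcal X$.

Next, let $\mathcal V$ be the space of smooth functions $W(\theta,\lambda)$ that are $\Pi$-periodic in $\theta$, with uniform convergence of each derivative. Write $e^W$ for the time-one map of $\dot\theta=W(\theta,\lambda)$. Such maps are composed in $\theta$ with $\lambda$ held fixed. Both composition and $W\mapsto e^W$ are continuous in this topology. Define

$$
V_s(\theta,\lambda)=\big(K_\tau*Z(\cdot,p)\big)(\theta+s)=\sum_mz_m(p)e^{-m^2\omega^2\tau}e^{im\omega(\theta+s)}.
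$$

Since $Z$ is smooth, $V_s\in\mathcal V$, including at $\tau=0$. A **word** is a finite composition of maps $e^{\sigma aV_s}$ with $\sigma\in\Sigma$, $a>0$ and $s\in\mathbb R$.

**Lemma B.4.** *Under Assumptions B.1 and B.2, for every polynomial $h(\lambda)$, the rotation $\theta\mapsto\theta+h(\lambda)$ is a limit of words, with all derivatives in $(\theta,\lambda)$.*

*Proof.* We first record a product formula. If $\Phi_n=\theta+W/n+O(n^{-3/2})$ in every $C^k$, then the $n$-fold composition of $\Phi_n$ converges to $e^W$ in every $C^k$. Uniform convergence is the usual estimate for Euler's method. For derivatives, let $\theta_i$ be the $i$-th iterate. Once its lower-order derivatives are bounded for $i\le n$, the chain rule gives

$$
|\partial^\alpha\theta_{i+1}|\le(1+C/n)|\partial^\alpha\theta_i|+C_\alpha/n.
$$

By induction, every derivative is bounded uniformly in $n$. Now apply (F2).

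Let $\mathcal G$ be the closure of the set of words. It is closed under composition. Set

$$
\mathfrak c=\{W\in\mathcal V:e^{aW}\in\mathcal G\text{ for all }a>0\},\qquad \mathfrak g=\mathfrak c\cap(-\mathfrak c).
$$

The product formula for $e^{W/n}\circ e^{W'/n}$ shows that $\mathfrak c$ is a closed convex cone. The same formula for

$$
e^{-W'/\sqrt n}\circ e^{-W/\sqrt n}\circ e^{W'/\sqrt n}\circ e^{W/\sqrt n}
$$

shows that the closed linear space $\mathfrak g$ is closed under the bracket $[W,W']=W\partial_\theta W'-W'\partial_\theta W$.

For $m\ge1$, define real functions $X_m,Y_m$ by

$$
X_m+iY_m=z_m(p)e^{-m^2\omega^2\tau}e^{im\omega\theta}.
$$

Average $V_s$ over $s\in[0,\Pi]$ against the nonnegative weights $1$, $1\pm\cos m\omega s$ and $1\pm\sin m\omega s$. This shows that $z_0$, $z_0\pm X_m$ and $z_0\pm Y_m$ belong to $\mathfrak c$. Also $-z_0\in\mathfrak c$, because either it vanishes or $-1\in\Sigma$. Therefore $q_0,X_m,Y_m\in\mathfrak g$.

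For functions $v,v'$ of $\lambda$ alone, direct calculation gives

$$
[vX_m,Y_m]=m\omega\,vq_m,\qquad [v',vX_m]=-m\omega\,v'vY_m,\qquad [v',vY_m]=m\omega\,v'vX_m.
$$

The first identity with $v=1$ puts every $q_m$ in $\mathfrak g$. The other two show, by induction on degree, that $vX_m,vY_m\in\mathfrak g$ for every monomial $v$ in $q_0,\dots,q_{\bar m}$. Using the first identity again, we obtain

$$
(q_1+\dots+q_{\bar m})\,H(q)\in\mathfrak g
$$

for every polynomial $H$. By (F3) and closedness, this holds for every smooth $H$.

By Assumption B.2, $q$ embeds a neighborhood of $\Lambda$. Thus $h/(q_1+\dots+q_{\bar m})=H(q)$ on $\Lambda$ for some smooth $H$ on $\mathbb R^{\bar m+1}$. Hence $h\in\mathfrak g$, and $e^h$ is the required rotation. ∎

Put $J=d+2$ and define the smooth periodic function

$$
D(\phi,\phi')=\int|\xi(s+\phi)-\xi(s+\phi')|^2\,d\nu(s).
$$

For $\Theta=(\Theta_1,\dots,\Theta_J)\in\mathcal X^J$, let

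$$
\mathcal L[\Theta,p_{\rm o}](\lambda)=\frac1J\sum_{j=1}^JD\big(\Theta_j(\lambda),\Theta_j(p_{\rm o},0)\big).
$$

This depends continuously on $\Theta$ in each norm $\|\cdot\|_{(k)}$, uniformly in $p_{\rm o}$.

**Lemma B.5.** *Suppose Assumptions B.1 and B.2 hold. Let $S^0$ be admissible and vanish outside $[0,T_0]$. Given $\Theta\in\mathcal X^J$, $k\ge0$ and $\varepsilon>0$, there are $T>T_0+1$ and an admissible input $S$, equal to $S^0$ on $[0,T_0]$ and zero outside $[0,T]$, such that*

$$
\|L^T-\mathcal L[\Theta,p_{\rm o}]\|_{(k)}\le\varepsilon\qquad\text{for every }p_{\rm o}\in P.
$$

*Proof.* *Choice of words.* Let $\phi^0(t,\lambda)$ be the phase shift under $u^0=K_\tau*S^0$. By (5) and the Gaussian decay of $u^0$, it converges in $\mathcal X$ as $t\to\infty$. Call the limit $\Psi_0$.

For $j=1,\dots,J$ in turn, choose a polynomial $h_j$ close to $\Theta_j-\Psi_{j-1}$. Use Lemma B.4 to choose a word $\Phi_j$ close to $\theta+h_j$, and set

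$$
\Psi_j(\lambda)=\Phi_j(\Psi_{j-1}(\lambda),\lambda).
$$

Each $\|\Psi_j-\Theta_j\|_{(k)}$ can be made arbitrarily small. With $\Psi=(\Psi_1,\dots,\Psi_J)$, we arrange that $\mathcal L[\Psi,p_{\rm o}]$ is within $\varepsilon/2$ of $\mathcal L[\Theta,p_{\rm o}]$ for all $p_{\rm o}$. The words are now fixed. Below, $M$ is a large integer, and implicit constants are independent of $M$, $\lambda$ and $p_{\rm o}$.

*Layout of the input.* Starting at time $T_0+M$, process the words in order, and the factors of each word in their order of application. For a factor $e^{\sigma aV_s}$, lay down $M$ successive windows of length $M$. Leave a gap shorter than $\Pi$ before each window $I_i$ so that its midpoint satisfies $t_i\equiv s\pmod\Pi$. In this window place the pulse $\sigma\mathbf 1_{[t_i,t_i+a/M]}$. After the last window of word $j$, place a rest interval $R_j$ of length $M^3$. Let $T$ be the end of $R_J$.

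Let $S$ be the sum of $S^0$ and all these pulses. It is admissible for large $M$, and $\|S\|_{L^1}$ does not depend on $M$. There are $O(M)$ windows, so

$$
T=JM^3+O(M^2). \tag{6}
$$

*Tails.* Write $u=S_\tau=u^0+\sum_iu_i$, where $u_i$ is the smoothed pulse belonging to $I_i$. For $\tau\le1$ we have $\int_{|t|>x}K_\tau\le2e^{-x^2/4}$. Each pulse is at distance at least $M/3$ from the complement of its window. Therefore

$$
\int_{T_0+M/2}^\infty|u^0|+\sum_i\int_{\mathbb R\setminus I_i}|u_i|=O(e^{-M^2/36}). \tag{7}
$$

On $[0,T_0+M]$, compare the solutions driven by $u$ and $u^0$. Grönwall's inequality costs a factor $e^{O(M)}$, which (7) absorbs. Together with (5), this gives

$$
\phi(T_0+M)=\Psi_0(\lambda)+O(1/M).
$$

After time $T_0+M/2$, the integral of $|u|$ over any unit interval is $O(1/M)$. Thus (4) gives $|r(t)|=O(1/M)$ for all $t\ge T_0+M$. By (5) and (7), the total change of $\phi$ outside the windows after this time is $O(e^{-M^2/36})$.

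*Effect of one window.* Let $\phi_i$ be the phase shift at the start of $I_i$. Since $\int_{I_i}|u|=O(1/M)$, we have $\phi=\phi_i+O(1/M)$ throughout $I_i$. By (4), (7) and the evenness of $K_\tau$, the increment of $\phi$ across the window is

$$
\begin{aligned}
\int_{\mathbb R}u_i(t)Z(t+\phi_i,p)\,dt+O(M^{-2})
&=\sigma\int_{t_i}^{t_i+a/M}V_{s'}(\phi_i,\lambda)\,ds'+O(M^{-2})\\
&=\frac{\sigma a}{M}V_s(\phi_i,\lambda)+O(M^{-2}).
\end{aligned}
$$

The $M$ windows of one factor therefore perform Euler's method for $e^{\sigma aV_s}$, with total error $O(1/M)$. There are finitely many factors, each of them Lipschitz. Consequently,

$$
y_\tau(t;p)=\xi\big(t+\Psi_j(p,\tau)\big)+O(1/M)\qquad(t\in R_j). \tag{8}
$$

*The loss.* Equation (8) also applies to the data, which correspond to $\lambda=(p_{\rm o},0)$. By (6), the weight of each $R_j$ in (2) tends to $1/J$. The integrand is bounded, so (F4) gives $L^T\to\mathcal L[\Psi,p_{\rm o}]$ uniformly in $(\lambda,p_{\rm o})$.

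Finally, $\|S\|_{L^1}$ is independent of $M$, so (5) bounds $\|L^T\|_{(k+1)}$ independently of $M$ and $p_{\rm o}$. By (F2), the convergence holds in $\|\cdot\|_{(k)}$, uniformly in $p_{\rm o}$. Take $M$ large. ∎

**Lemma B.6.** *Under Assumption B.1, there is $\ell_*>0$ with the following property. Let $p_{\rm o}\in\operatorname{int}P$, and let $\ell\in\mathcal X$ satisfy $0\le\ell\le\ell_*$ and $\ell(p_{\rm o},0)=0$. Then $\ell$ is a limit in $\mathcal X$ of functions $\mathcal L[\Theta,p_{\rm o}]$ with $\Theta\in\mathcal X^J$.*

*Proof.* We can write $D(\phi,0)=\phi^2E(\phi)$, where $E$ is smooth and $E(0)=\int|\dot\xi|^2d\nu>0$. The map $\phi\mapsto\phi\sqrt{E(\phi)}$ has a smooth local inverse $H$, defined on some interval $[-b_0,b_0]$. Thus $H(0)=0$ and $D(H(v),0)=v^2$. Put $\ell_*=b_0^2/(2J)$.

Let $x=(p-p_{\rm o},\tau)\in\mathbb R^{d+1}$ and

$$
\ell_\eta(p,\tau)=\ell\big(p,\max\{\tau-\eta,0\}\big)+\eta|x|^2.
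$$

As $\eta\to0^+$, we have $\ell_\eta\to\ell$ in $\mathcal X$, and eventually $\ell_\eta\le2\ell_*$. It suffices to represent such an $\ell_\eta$ exactly.

This function is positive except at $x=0$, and it is smooth where $\tau<\eta$. Since $p_{\rm o}$ is an interior minimizer of $\ell(\cdot,0)$, the gradient of $\ell_\eta$ at $x=0$ vanishes and its Hessian there is positive definite. Taylor's formula gives $\ell_\eta=x^\top G(x)x$ on a relative neighborhood $U$ of $x=0$ in $\Lambda$, with $G$ smooth, symmetric and positive definite.

Choose a smooth function $\beta$, compactly supported in $U$ and equal to $\pi/2$ near $x=0$. Define

$$
v_j=\sin\beta\cdot\big(G^{1/2}x\big)_j\quad(1\le j\le d+1),\qquad v_J=\cos\beta\cdot\sqrt{\ell_\eta},
$$

where the first $d+1$ functions are extended by zero outside $U$. All $v_j$ belong to $\mathcal X$ and vanish at $(p_{\rm o},0)$. Moreover $\sum_jv_j^2=\ell_\eta$, so $\sqrt J|v_j|\le b_0$. With $\Theta_j=H(\sqrt J\,v_j)$, we obtain $\mathcal L[\Theta,p_{\rm o}]=\ell_\eta$. ∎

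**Theorem B.7 (Universality).** *Under Assumptions B.1 and B.2, there are $\ell_*>0$ and a piecewise constant input $S:[0,\infty)\to\{-1,0,1\}$ with the following property. For every $p_{\rm o}\in\operatorname{int}P$ and every $\ell\in\mathcal X$ with $0\le\ell\le\ell_*$ and $\ell(p_{\rm o},0)=0$, there is a sequence $T_n\to\infty$ such that*

$$
\|L^{T_n}-\ell\|_{(k)}\to0\qquad\text{for every }k.
$$

*If $z_0\equiv0$, the input takes values in $\{0,1\}$. The positive multiples of the limit points of $L^T$ in $\mathcal X$, as $T\to\infty$, form exactly the set*

$$
\{\ell\in\mathcal X:\ \ell\ge0,\ \ell(p_{\rm o},0)=0\}.
$$

*Proof.* List the $J$-tuples of polynomials with rational coefficients as $\Theta^{(1)},\Theta^{(2)},\dots$, with every tuple occurring infinitely often. Start from the zero input. Apply Lemma B.5 successively with target $\Theta^{(n)}$, order $k=n$ and accuracy $1/n$.

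This gives times $T'_n\to\infty$ and inputs that extend one another, so they define one admissible input $S$ on $[0,\infty)$. The loss $L^{T'_n}$ depends only on the restriction of $S$ to $[0,T'_n]$. Hence

$$
\|L^{T'_n}-\mathcal L[\Theta^{(n)},p_{\rm o}]\|_{(n)}\le1/n\qquad\text{for all }n\text{ and }p_{\rm o}.
$$

Given $p_{\rm o}$, $\ell$, $k$ and $\varepsilon$, Lemma B.6 and (F3) provide a listed tuple $\Theta$ with $\|\mathcal L[\Theta,p_{\rm o}]-\ell\|_{(k)}<\varepsilon$. This tuple occurs at arbitrarily large indices. A subsequence of $(T'_n)$ therefore has the required property.

For the last assertion, every function in the displayed set can be rescaled to lie below $\ell_*$. Conversely, every $L^T$ is nonnegative and vanishes at $(p_{\rm o},0)$, and these properties pass to limits. ∎

We now verify the assumptions in the cases mentioned in the main text.

**Proposition B.8.**

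*(i) Suppose Assumption B.1 holds and $g(y,p)=p\,g_0(y)$ with $P\subset(0,\infty)$. If $z_m\ne0$ for two distinct indices $m\ge0$, then Assumption B.2 holds.*

*(ii) For all $c,\mu,\Omega>0$, system (3) satisfies both assumptions on any box $P\subset(0,\infty)^2$. It also satisfies them when $p_2=0$ and $p_1\in P\subset(0,\infty)$. In the latter case $z_0\equiv0$.*

*Proof.* (i) For each nonzero coefficient, $\log|q_m|$ is an affine function of $(\log p,\tau)$. Its gradient is $(1,0)$ if $m=0$, and $(2,-2m^2\omega^2)$ if $m\ge1$. Any two of these vectors are linearly independent, and at least one of the two indices is positive.

(ii) Set $S=0$ and $x=2y_2$, and rescale time by $c\Omega$. We obtain the van der Pol equation

$$
x''+\epsilon(x^2-1)x'+x=0,\qquad \epsilon=\mu/\Omega.
$$

It has exactly one periodic orbit, by Liénard's theorem (Perko, 2001, §3.8).

For completeness, we recall a classical check of hyperbolicity. With $v=x^2-1$ and $E=v+(x')^2$,

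$$
E'=-2\epsilon v(x')^2=-2\epsilon vE+2\epsilon v^2.
$$

Since $\oint v(x')^2=0$ and $x$ is nonconstant, there is a time at which $v>0$, and hence $E>0$. Integrating the linear equation for $E$ over one period from that time gives $E\,(e^{2\epsilon\oint v}-1)>0$. Thus the nontrivial multiplier $e^{-\epsilon\oint v}$ is less than one.

Return to the original time. The field $f$ is odd, so uniqueness of the orbit gives $\xi(t+\Pi/2)=-\xi(t)$. Uniqueness in (F1) then gives $\vartheta(-y)=\vartheta(y)+\Pi/2$. Hence $\zeta(t)=\nabla\vartheta(\xi(t))$ satisfies $\zeta(t+\Pi/2)=-\zeta(t)$ and has only odd harmonics.

Differentiating $\nabla\vartheta\cdot f=1$ gives $\dot\zeta=-Df(\xi)^\top\zeta$, so

$$
\dot\zeta_1=c\Omega^2\zeta_2,\qquad
\ddot\zeta_1+c\mu(1-4\xi_2^2)\dot\zeta_1+c^2\Omega^2\zeta_1=0. \tag{9}
$$

Since $\zeta\ne0$, the function $\zeta_1$ is not identically zero. Suppose it had only one positive harmonic $m$. Evaluating (9) at a maximum of $\zeta_1$ would give $m\omega=c\Omega$. Then $(1-4\xi_2^2)\dot\zeta_1\equiv0$, which forces $\xi_2$ to be constant, a contradiction. Thus $\zeta_1$ has at least two positive odd harmonics.

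The phase response is

$$
Z=cp_1\zeta_1-cp_1p_2\,\xi_1\zeta_2.
$$

If $p_2=0$, it has zero mean and (i) applies. In the two-parameter case, the product $\xi_1\zeta_2$ has only even harmonics. It is nonzero because both factors are analytic and nonzero. As in (i), two odd harmonics and one even harmonic give three independent affine functions $\log|q_m|$ of $(\log p_1,\log p_2,\tau)$. This proves Assumption B.2. ∎

**Remark (A single harmonic).** Some separation condition is needed to prescribe phases. Consider $\dot\theta=1+u\sin\theta$ on the whole time axis, where $u=pS_\tau$, $\tau>0$, and $S$ is bounded with compact support. Suppose $\theta-t\to0$ as $t\to-\infty$, and let $\Theta(p,\tau)$ be the limit of $\theta-t$ as $t\to+\infty$. Put

$$
E(t)=\exp\int_t^\infty u\cos\theta,\qquad w=E\sin\theta.
$$

Then $w'=E\cos\theta$ and $w''+w=-uE$. Since $(\partial_\tau+p\partial_p)u=u''+u$, the variational equation and two integrations by parts give

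$$
(\partial_\tau+p\partial_p)\Theta=\int(u''+u)w=-\int u^2E\le0.
$$

Thus, for every such input, the phase shift is monotone along the curves $pe^{-\tau}=\text{const}$. We do not know whether this also restricts the limits of the time-averaged loss.

## C. Limits of Error Estimates

Throughout this section, Assumptions B.1 and B.2 hold, $S$ is the input of Theorem B.7, and $p_{\rm o}\in\operatorname{int}P$ is fixed. All trajectories stay in one compact tube and $|S_\tau|\le1$. A smooth cutoff therefore makes the right-hand side of (1) globally Lipschitz, as [GHJK, Assumption B.2] requires, without changing any loss.

Put $c_0=\ell_*/(1+(\operatorname{diam}P)^2)$. Each proof has two steps.

**Step C.1 (Choice of a target).** We choose $\ell\in\mathcal X$ with $\ell\ge0$ and $\ell(p_{\rm o},0)=0$.

**Step C.2 (Transfer to the loss).** By Theorem B.7, a fixed positive multiple $L$ of $L^T$ satisfies $\|L-\ell\|_{(2)}\le\varepsilon$ for arbitrarily large $T$, however small $\varepsilon$ is. If $\ell\le1+(\operatorname{diam}P)^2$, we take $L=L^T/c_0$.

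**Corollary C.1 (Arbitrary branches).** *Let $\gamma:[0,1]\to\operatorname{int}P$ be continuous with $\gamma(0)=p_{\rm o}$, and let $\delta>0$. There are arbitrarily large $T$ for which*

$$
c_0I\preceq\nabla_p^2L^T\preceq3c_0I\quad\text{on }\Lambda,
$$

*and the unique minimizer $p_\tau$ of $L^T(\cdot,\tau)$ satisfies $|p_\tau-\gamma(\tau)|\le\delta$ for all $\tau\in[0,1]$.*

*Proof.* Take $\ell=|p-\gamma(\tau)|^2$. Its Hessian is $2I$, so the Hessian bounds hold for small $\varepsilon$. The inequality $L(p_\tau,\tau)\le L(\gamma(\tau),\tau)$ gives $|p_\tau-\gamma(\tau)|^2\le2\varepsilon$. ∎

In particular, the model, the input and the conditioning of the losses do not determine a rate of convergence in [GHJK, Theorem B.9] that is uniform in $T$. Nor do they bound the derivative of the branch, which defines the constants $C_n$ in [GHJK, Corollary C.3].

**Corollary C.2 (Creation of local minima).** *For every $n\ge1$ and $\tau_*\in(0,1]$, there are arbitrarily large $T$ for which $L^T(\cdot,0)$ is strongly convex, while $L^T(\cdot,\tau)$ has at least $n$ local minimizers for every $\tau\in[\tau_*,1]$.*

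*Proof.* Take

$$
\ell=|p-p_{\rm o}|^2+\tau\sum_{i=1}^d(1+\cos Kp_i).
$$

Consider cubes of side $2\pi/K$ centered at points where every cosine equals $-1$. For large $K$, the box $P$ contains $n$ such cubes with disjoint interiors. If $\tau\ge\tau_*$, the value of $\ell$ on the boundary of each cube exceeds its central value by at least $2\tau_*-O(1/K)\ge\tau_*$. For $2\varepsilon<\tau_*$, the function $L(\cdot,\tau)$ therefore has a local minimizer inside each cube. Strong convexity at $\tau=0$ persists for small $\varepsilon$. ∎

For a grid $0=\tau_0<\dots<\tau_n=1$, **warm-started continuation** runs the gradient flow of $L^T(\cdot,\tau_i)$ to its limit for $i=n,\dots,0$. Each stage starts at the limit of the preceding stage.

**Corollary C.3 (Number of scales).** *Let $d=1$, $N\ge1$, $\delta>0$ and $p_*\in\operatorname{int}P\setminus\{p_{\rm o}\}$. There are arbitrarily large $T$ for which the following statements hold.*

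*(i) Every $L^T(\cdot,\tau)$ has a unique global minimizer, at which its second derivative exceeds $c_0$.*

*(ii) On every sufficiently fine grid, warm-started continuation ends at $p_{\rm o}$ from every initial point in $P$.*

*(iii) On every grid with at most $N$ steps, it ends within $\delta$ of $p_*$ from every initial point in $P$.*

*Proof.* By symmetry, assume $p_*<p_{\rm o}$. Put $\gamma(\tau)=p_{\rm o}-\tau(p_{\rm o}-p_*)$. Choose $0<w\le\min\{1,\delta\}$ such that

$$
3wN\le p_{\rm o}-p_*,\qquad [p_*-w,\,p_{\rm o}+w]\subset\operatorname{int}P.
$$

Let $\chi$ be smooth and even, with $\chi(v)=v^2$ near zero, $\chi'>0$ on $(0,1)$, and $\chi(v)=1$ for $|v|\ge1$. Take

$$
\ell=\big(1+(p-p_*)^2\big)\,\chi\!\left(\frac{p-\gamma(\tau)}w\right).
$$

For some $\rho\in(0,w)$, this function has the following properties.

- **(a)** $\partial_p\ell$ has the sign of $p-p_*$ whenever $|p-p_*|\ge w$ and $|p-\gamma(\tau)|\ge w$.
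- **(b)** $\partial_p^2\ell>1$ whenever $|p-\gamma(\tau)|\le\rho$, and $\pm\partial_p\ell>0$ at $p=\gamma(\tau)\pm\rho/2$.
- **(c)** $\partial_p\ell(p,1)$ has the sign of $p-p_*$ whenever $|p-p_*|\ge\rho/2$.
- **(d)** $\ell(p,\tau)>\ell(\gamma(\tau),\tau)$ whenever $|p-\gamma(\tau)|\ge\rho$.

These are strict inequalities on compact sets, so $L$ inherits them for small $\varepsilon$. Properties (b) and (d) give (i). By (a), each gradient flow stays in $P$. Being one-dimensional, it converges to a critical point. By (c), the first stage ends within $\rho/2$ of $\gamma(1)=p_*$.

For (ii), suppose that $\gamma$ changes by at most $\rho/2$ at each step. By induction and (b), every later stage starts within $\rho$ of $\gamma(\tau_i)$. It ends at the unique critical point in that interval, which is within $\rho/2$ of $\gamma(\tau_i)$. At $\tau=0$ this point is $p_{\rm o}$, because $L\ge0$ and $L(p_{\rm o},0)=0$.

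For (iii), note that $\partial_pL>0$ at $\gamma(\tau)+w$, so the flow cannot cross this point to the right. Since $\gamma$ increases as $\tau$ decreases, the output of stage $i$ is at most $\gamma(\tau_i)+w$.

A grid with at most $N$ steps has a gap $\tau_i-\tau_{i-1}\ge1/N$. At every later scale, $\gamma(\tau)\ge\gamma(\tau_i)+3w$. By (a), the flow at such a scale moves every point $p\le\gamma(\tau_i)+w$ toward $p_*$ as long as $|p-p_*|\ge w$. Hence all remaining stages end within $w$ of $p_*$. ∎

Since (iii) holds for every grid, choosing the scales adaptively does not help.

Our last statement concerns the DePCoN objective itself. For a predictor $\psi:P\to P$ and a starting value $x_N\in P$, put

$$
x_{n-1}=\psi(x_n),\qquad \mathcal J(\psi,x_N)=\sum_{n=0}^NL^T(x_n,n/N).
$$

The final estimate is $x_0$.

**Corollary C.4 (Globally trained predictors).** *Let $N\ge2$, $B\ge0$, $\delta>0$ and $p_*\in\operatorname{int}P$. There are arbitrarily large $T$ for which every $L^T(\cdot,\tau)$ is strongly convex and the following holds. If $\psi:P\to P$ is $B$-Lipschitz and*

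$$
\mathcal J(\psi,x_N)\le\sum_{n=0}^NL^T(p_*,n/N),
$$

*then $|x_0-p_*|\le\delta$. In particular, this holds for every global minimizer of $\mathcal J$ over $x_N\in P$ and any class of $B$-Lipschitz predictors containing the constant maps.*

*Proof.* Let $\beta(\tau)=\min\{1,N\tau\}$ and $0<\eta\le1$, and take

$$
\ell=\beta(\tau)|p-p_*|^2+\eta(1-\beta(\tau))|p-p_{\rm o}|^2.
$$

Its Hessian is at least $2\eta I$, so every $L(\cdot,\tau)$ is strongly convex for small $\varepsilon$. The assumed inequality gives

$$
\sum_{n=1}^N|x_n-p_*|^2\le\eta(\operatorname{diam}P)^2+2(N+1)\varepsilon=:\varrho^2.
$$

Since $x_0=\psi(x_1)$ and $x_1=\psi(x_2)$,

$$
|x_0-p_*|\le B|x_1-x_2|+|x_1-p_*|\le(2B+1)\varrho.
$$

Choose $\eta$ and then $\varepsilon$ small enough. The last assertion follows by comparison with $\psi\equiv p_*$ and $x_N=p_*$. ∎

**Remark.** The bound $B$ is fixed before $T$ is chosen, and the convexity constant depends on $B$ and $\delta$. The corollary covers a fixed architecture with bounded weights and outputs projected onto $P$, provided it can represent the constant maps. It makes no claim about unrestricted weights. On the same record, minimizing the strongly convex unsmoothed loss alone recovers $p_{\rm o}$ exactly.
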